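\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode,algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{crl}{Corollary}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\len}{len}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\lp}{\mathrm{lp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\title{Oracle Lower Bounds for Network Design with Proper Functions:\\ A Threshold at Factor Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $f$-connectivity problem one buys copies of the edges of an $n$-vertex graph, at minimum cost, so that each cut $\delta(S)$ receives at least $f(S)$ of them. We consider proper functions $f$ given by a value oracle, with no limit on the number of copies. Feldmann, K\"onemann, Pashkovich and Sanit\`a gave a strongly polynomial $(2+\eps)$-approximation for this problem.

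We show that the number of evaluations of $f$ that an algorithm needs jumps at factor~$2$. For each fixed $k\ge2$, every fixed ratio below $k/(k-1)$ requires $\Omega(n^k)$ evaluations, even with randomization and unlimited running time. The bound persists if the algorithm may solve any residual LP at the price of $n$ evaluations. In contrast, we obtain ratio $2+\eps$ in polynomial time with $O(\eps^{-2}n\log^2n)$ evaluations, whatever the values of $f$. We also show that, for fixed $0<\eps<1$ and unlimited running time, ratio $1+\eps$ can be reached with $O(n^{\lfloor4/\eps\rfloor})$ evaluations. The oracle complexity of this ratio is therefore $n^{\Theta(1/\eps)}$.
\end{abstract}

\section{Introduction}

A network design problem asks for the cheapest way to install capacity on the edges of a graph so that given connectivity requirements are met. Throughout, $G=(V,E)$ is a simple connected undirected graph with $n$ vertices, $m$ edges and costs $c\in\mathbb{Q}^E_+$. The requirements are described by a function $f:2^V\to\mathbb{Z}_+$, and the task is to solve
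\begin{equation}\tag{IP}\label{eq:ip}
\min\big\{\,c\cdot x\ :\ x(\delta(S))\ge f(S)\ \ \forall S\subseteq V,\quad x\in\mathbb{Z}_+^E\,\big\}.
\end{equation}
Here $\delta(S)$ is the set of edges with exactly one end in $S$. We write (LP) for the linear relaxation, and $\opt$ and $\lp$ for the two optimal values. We assume that $f$ is \emph{proper}: $f(V)=0$, $f(S)=f(V\setminus S)$ for all $S$, and $f(A\cup B)\le\max\{f(A),f(B)\}$ for disjoint $A,B$. Steiner forests, $T$-joins and survivable networks with pairwise requirements all fit this model. A general proper function has no short description, so an algorithm learns about it through \emph{evaluations}: it names a set $S$ and receives $f(S)$.

For $0/1$-valued $f$, the primal-dual algorithm of Goemans and Williamson~\cite{GW95} achieves ratio $2$ with $O(n)$ evaluations. Jain~\cite{Jain} obtained ratio $2$ for all proper functions by iterative rounding. Feldmann, K\"onemann, Pashkovich and Sanit\`a~\cite{FKPS} replaced his LP solver by the multiplicative weights method. This gave a strongly polynomial FPTAS for the linear programs involved, and a strongly polynomial $(2+\eps)$-approximation for \eqref{eq:ip} when rounding counts as an arithmetic operation. Their algorithm finds violated cuts with Gomory-Hu trees, at $n-1$ evaluations per tree. Its analysis, like that of general cutting plane methods~\cite{LSW}, gives no bound better than order $mn$ on the number of evaluations.

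We ask how far the ratio and the number of evaluations can be improved together. The authors of~\cite{FKPS} also propose counting the linear programs that an algorithm solves, so we allow a second kind of access to $f$. In an \emph{LP call} the algorithm chooses costs $c'\ge0$ and bounds $0\le\ell\le h$, where $h$ may have infinite entries. It receives the lexicographically smallest optimal solution of
\begin{equation}\label{eq:call}
\min\{\,c'\cdot x\ :\ x(\delta(S))\ge f(S)\ \ \forall S\subseteq V,\quad \ell\le x\le h\,\},
\end{equation}
which is an extreme point, or it is told that \eqref{eq:call} is infeasible. After a shift of variables, all residual programs in~\cite{FKPS} have this form. Our main result is the following lower bound, which places no limit on running time.

\begin{theorem}\label{thm:lower}
Fix an integer $k\ge2$ and a ratio $1\le\rho<k/(k-1)$. There is $\kappa>0$ such that the following holds for all large $n$ divisible by $k$. Suppose that a randomized algorithm makes at most $q$ evaluations and at most $L$ LP calls, where
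\[
q+nL\le\kappa n^k .
\]
Then for some $0/1$-valued proper function on the complete graph with $n$ vertices and unit costs, it finds a $\rho$-approximate solution of \eqref{eq:ip} with probability at most $e^{-\kappa n}$.
\end{theorem}

Thus a fixed ratio below $2$ needs $\Omega(n^2)$ evaluations or $\Omega(n)$ LP calls. Moreover, in the oracle model there is no approximation scheme with running time $g(\eps)\,n^{O(1)}$, even if $\mathrm{P}=\mathrm{NP}$. The next two theorems show that the threshold $2$ is exact and that the exponents have the right order of growth.

\begin{theorem}\label{thm:linear}
For $0<\eps\le1$, a $(1+\eps)$-approximate solution of \textup{(LP)} can be found deterministically with $O(\eps^{-2}n\log^2n)$ evaluations and a number of arithmetic operations polynomial in $n$ and $1/\eps$. A $(2+\eps)$-approximate solution of \eqref{eq:ip} can be found in polynomial time within the same bound on evaluations. For either program, every constant ratio requires $\Omega(n)$ evaluations.
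\end{theorem}

\begin{theorem}\label{thm:scheme}
For fixed $0<\eps<1$, a deterministic algorithm with unlimited running time can find a $(1+\eps)$-approximate solution of \eqref{eq:ip} with $O(n^{\lfloor4/\eps\rfloor})$ evaluations.
\end{theorem}

Neither algorithm makes LP calls, and both apply to proper functions with arbitrarily large values. The running time in Theorem~\ref{thm:scheme} cannot be made polynomial for all $\eps$ unless $\mathrm{P}=\mathrm{NP}$, since the Steiner tree problem is APX-hard~\cite{BP89}.

Let $Q_\rho(n)$ be the least number of evaluations with which a randomized algorithm achieves ratio $\rho$ for \eqref{eq:ip}, with probability at least $1/2$, on all instances with at most $n$ vertices.

\begin{crl}\label{crl:main}
For fixed $\rho>2$ we have $\Omega(n)\le Q_\rho(n)\le O(n\log^2n)$. For fixed $0<\eps<1$ we have
\[
\Omega\big(n^{\lceil1/\eps\rceil}\big)\le Q_{1+\eps}(n)\le O\big(n^{\lfloor4/\eps\rfloor}\big).
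\]
\end{crl}

The lower bound hides a random partition of $V$ into blocks of size $k$. A good solution exposes linearly many blocks, while an LP call is certified by a laminar family and so exposes few. Both upper bounds rest on one fact: once a feasible vector $x$ is known, few evaluations suffice to deal with all cuts on which $x$ has little slack.

\paragraph*{Further related work}
Hiding a random structure is the usual route to value-oracle lower bounds in submodular optimization~\cite{FMV,SF}. We know of no earlier trade-off between the ratio and the number of evaluations for proper functions. For Steiner forest with explicit demands, ratios below $2$ were recently obtained by Ahmadi et al.~\cite{AGHJM} and by Gupta and Traub~\cite{GT}. By Theorem~\ref{thm:lower}, any extension of these results to proper functions needs quadratically many evaluations.

Our LP algorithm is the method of Garg and K\"onemann~\cite{GK}, with the phases of Fleischer~\cite{Fl}. We count its oracle calls with a determinant potential, a device that also appears in online row sampling~\cite{CMP}. Circular representations of near-minimum cuts are due to Bencz\'ur and Goemans~\cite{BG}; see also the recent preprint~\cite{NMC}. We derive the version with Steiner vertices that we need from Wolsey's analysis~\cite{Wolsey} of Christofides' algorithm. The counting argument behind Theorem~\ref{thm:scheme} adapts Karger's tree packing argument~\cite{Karger} to Steiner forests. Fung and Harvey~\cite{FH} prove related bounds for Steiner cuts.

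\paragraph*{Organization}
Section~\ref{sec:rounding} collects facts about Gomory-Hu trees and shows that rounding needs no access to $f$. Section~\ref{sec:hidden} analyzes the hard instances. Sections~\ref{sec:mwu} and~\ref{sec:row} give the algorithm for (LP), and Section~\ref{sec:count} counts cuts of small weight. The theorems are assembled in Section~\ref{sec:end}.

\section{Gomory-Hu trees and iterative rounding}\label{sec:rounding}

A vector $x\in\mathbb{R}^E_+$ is \emph{feasible} if it satisfies the constraints of (LP). A set $S$ \emph{splits} a set $K$ if both $K\cap S$ and $K\setminus S$ are nonempty. If $f\not\equiv0$, we put
\[
\len(x):=\min_{S:\,f(S)>0}\ x(\delta(S))/f(S).
\]

Let $T$ be a Gomory-Hu tree~\cite{GH} for $x$. Deleting a tree edge $e=uv$ leaves two sides $S_e$ and $V\setminus S_e$, which form a minimum $u$-$v$ cut. The \emph{capacity} of $e$ is $x(\delta(S_e))$. In particular, $x(\delta(S))$ is at least the capacity of every edge in $\delta_T(S)$.

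\begin{lemma}[\cite{GGW}; see also Section 4 of \cite{FKPS}]\label{lem:ggw}
For $\emptyset\ne S\subsetneq V$ we have $f(S)\le\max_{e\in\delta_T(S)}f(S_e)$. Consequently, $\len(x)$ is attained by one of the sets $S_e$.
\end{lemma}

For $r>0$, the \emph{$r$-classes} of $x$ are the components left after deleting from $T$ all edges of capacity less than $r$. Two vertices lie in the same $r$-class if and only if every cut separating them has weight at least $r$.

\begin{lemma}\label{lem:classes}
Let $r>0$.
\begin{enumerate}
\item[(a)] If $x$ is feasible, then $f(B)<r$ for every union $B$ of $r$-classes of $x$.
\item[(b)] Let $A,B$ be disjoint sets with $f(B)<r$. If one of $f(A)$ and $f(A\cup B)$ is at least $r$, then the two values are equal.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), every $e\in\delta_T(B)$ has $f(S_e)\le x(\delta(S_e))<r$, so Lemma~\ref{lem:ggw} applies. For (b), we have $f(A\cup B)\le\max\{f(A),f(B)\}$. As $V\setminus A$ is the disjoint union of $V\setminus(A\cup B)$ and $B$, we also have $f(A)\le\max\{f(A\cup B),f(B)\}$. The two inequalities give the claim.
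\end{proof}

\begin{lemma}\label{lem:round}
Let $z\in\mathbb{Z}^E_+$ and $x\in\mathbb{Q}^E_+$ be such that $z+x$ is feasible. In polynomial time, and without access to $f$, one can find a feasible integer vector of cost at most $c\cdot z+2\,c\cdot x$.
\end{lemma}
\begin{proof}
Take a Gomory-Hu tree for $z+x$. For each tree edge, require between its ends a connectivity equal to its capacity rounded down. Let $f'(S)$ be the largest requirement of a pair separated by $S$, or $0$ if there is none. By Lemma~\ref{lem:ggw} and the integrality of $f$,
\[
f(S)\le f'(S)\le(z+x)(\delta(S))\qquad\text{for all }S\subseteq V.
\]
For explicit pairwise requirements, Jain's algorithm~\cite{Jain} finds in polynomial time an integer cover $z'$ of the residual function $f'(S)-z(\delta(S))$ that costs at most twice as much as any fractional cover. Since $x$ is a fractional cover, $z+z'$ is the desired vector.
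\end{proof}

\section{Hidden partitions}\label{sec:hidden}

Fix $k\ge2$; constants in this section may depend on $k$. Let $G$ be the complete graph with unit costs on $n$ vertices, where $k$ divides $n$. Choose uniformly at random a partition of $V$ into \emph{blocks} of size $k$. Put $f(S)=1$ if $S$ splits a block, and $f(S)=0$ otherwise. This is the function of a Steiner forest instance, so it is proper. An integer vector is feasible exactly when every component of its support is a union of blocks. Hence $\opt=n-n/k$.

We first show that the answer to an LP call depends on few values of the function.

\begin{lemma}\label{lem:cert}
For every LP call and every $0/1$-valued proper function $f^+$ there is a laminar family $\cL$ with the following property. Every $0/1$-valued function $f\le f^+$ that agrees with $f^+$ on $\cL$ yields the same answer to the call as $f^+$.
\end{lemma}
\begin{proof}
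If \eqref{eq:call} is infeasible for $f^+$, then $h(\delta(S))<f^+(S)$ for some $S$, and $\cL=\{S\}$ works.

Otherwise let $c''=c'+(\xi,\xi^2,\dots,\xi^m)$. There are finitely many $0/1$-valued functions, so for small $\xi>0$ the answer for each function that makes \eqref{eq:call} feasible is the unique optimum for the costs $c''$. Consider the dual of the program with function $f^+$ and costs $c''$, and let $y_S$ be its variables for the cut constraints. Choose an optimal dual solution that minimizes $\sum_Sy_S|S|\,|V\setminus S|$.

We apply the usual uncrossing argument. Proper functions are skew-supermodular (see~\cite{Jain}):
\[
f^+(A)+f^+(B)\le\max\{f^+(A\cap B)+f^+(A\cup B),\ f^+(A\setminus B)+f^+(B\setminus A)\}.
\]
Suppose that $y_A,y_B>0$ and that $A,B$ cross, meaning that they divide $V$ into four nonempty parts. Move a small weight from $A$ and $B$ to the pair attaining the maximum. No edge load increases, and any decrease is absorbed by the multipliers of the constraints $x\ge\ell$. As $\ell\ge0$, the dual value does not decrease. The chosen sum decreases strictly, a contradiction. After complementing the sets that contain a fixed vertex, the support of $y$ is therefore a laminar family $\cL$.

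The answer for $f^+$ is feasible for $f$, since $f\le f^+$. The dual solution has the same value for $f$ as for $f^+$. So this answer is $c''$-optimal for $f$ as well.
\end{proof}

We now simulate both oracles while revealing blocks. Let $R$ be the union of the blocks not yet revealed; initially $R=V$. Put $f^+(S)=1$ if $S$ splits $R$ or a revealed block, and $f^+(S)=0$ otherwise. Then $f^+$ is proper and $f\le f^+$. The \emph{trace} of $S$ is the smaller of $R\cap S$ and $R\setminus S$, with ties broken by a fixed rule.

A \emph{test} of a family $\cL$ \emph{succeeds} if some member has a nonempty trace that is a union of blocks. In that case we take the first such member and reveal the blocks in its trace. Otherwise the test \emph{fails}. After a failure, $f$ and $f^+$ agree on $\cL$. Indeed, if $S\in\cL$ has $f(S)=0$, then its trace is a union of blocks, so the trace is empty and $f^+(S)=0$.

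To answer an evaluation of $S$, we test $\{S\}$ until a test fails, and then return $f^+(S)$. To answer an LP call, we test the family given by Lemma~\ref{lem:cert} for the current $f^+$, and repeat with the updated $f^+$ until a test fails. We then return the answer for $f^+$. In both cases the answer is correct for $f$.

\begin{lemma}\label{lem:reveal}
There is a constant $C$ such that the following holds for large $n$ and $1\le s\le n/(2k)$. For a deterministic algorithm with at most $q$ evaluations and at most $L$ LP calls, the simulation reveals $s$ or more blocks with probability at most
\[
(2/3)^s\exp\big(C(q+nL)/n^{k-1}\big).
\]
\end{lemma}
\begin{proof}
Stop the simulation as soon as $s$ or more blocks are revealed. A \emph{history} is a sequence of test outcomes that occurs for some partition, where an outcome is either a failure or the set of newly revealed blocks. A history determines the next test. Call it \emph{bad} if it ends with a stop.

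Let $N_b=(kb)!/(k!^b\,b!)$ be the number of partitions of $kb$ vertices into blocks. Give a failure weight $1$. Give a success that reveals $j$ of $b$ remaining blocks the weight $(3/2)^jN_{b-j}/N_b$. The weight of a sequence of outcomes is the product of their weights. A history that reveals $J$ specified blocks has probability at most $N_{n/k-J}/N_{n/k}$, which is $(2/3)^J$ times its weight. It remains to bound the total weight of the bad histories.

Consider one test, with $b\ge n/(2k)$ blocks remaining. Fix a trace of size $kj$, so $1\le j\le b/2$. The outcomes that reveal this trace have total weight
\[
a_j=\Big(\frac32\Big)^j\frac{N_jN_{b-j}}{N_b}=\Big(\frac32\Big)^j\binom bj\Big/\binom{kb}{kj}.
\]
In particular $a_1=\frac32\big/\binom{kb-1}{k-1}$. For $j\ge2$, the inequalities $\binom{kb}{kj}\ge\binom bj^k$ and $\binom bj\ge b$ give
\[
a_j\le b^{2-k}\,(3/2)^j\Big/\binom bj=O(n^{-k}).
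\]
The last step holds because $(3/2)^j/\binom bj$ is log-convex in $j$, is $O(b^{-2})$ at $j=2$, and is exponentially small at $j=\lfloor b/2\rfloor$.

Thus, in a test for an evaluation, the successes have total weight at most some $\sigma_1=O(n^{1-k})$. In a test for an LP call the family is laminar. It has at most $2n$ members, and any two traces are disjoint, are nested, or together cover $R$. Since $|R|>2k$, distinct traces of size $k$ are disjoint, so there are at most $b$ of them. The successes therefore have total weight at most $ba_1+O(n^{1-k})$. This is bounded by some $\sigma_2=O(n^{2-k})$. For $k=2$ we have $ba_1=\frac{3b}{2(2b-1)}$, which tends to $3/4$. So for every $k$ and large $n$ we may take $\sigma_1,\sigma_2\le4/5$.

Consider a history after which $q'$ evaluations and $L'$ LP calls remain available, counting the call in progress. We claim that its continuations to bad histories have total weight at most
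\[
B=(1-\sigma_1)^{-q'}(1-\sigma_2)^{-L'}.
\]
We use backward induction in the finite tree of histories. At a leaf the total is $0$ or $1$. Otherwise let $\sigma\in\{\sigma_1,\sigma_2\}$ correspond to the next test. A success leaves $q'$ and $L'$ unchanged, so the successes contribute at most $\sigma B$. A failure completes the call, so it contributes at most $(1-\sigma)B$. This proves the claim. The lemma follows by applying it to the empty history and using $(1-\sigma)^{-1}\le e^{5\sigma}$.
\end{proof}

A much simpler instance gives a linear bound for all constant ratios.

\begin{lemma}\label{lem:path}
An algorithm that uses only evaluations and achieves ratio $\rho$ for \eqref{eq:ip} or \textup{(LP)} with probability at least $1/2$ needs at least $\lfloor(n-1)/(2\rho)\rfloor-1$ evaluations.
\end{lemma}
\begin{proof}
Let $G$ be a path with unit costs, and let $A$ be a uniformly random set of $a=\lfloor(n-1)/(2\rho)\rfloor$ edges. Put $f(S)=1$ if $\delta(S)$ meets $A$, and $f(S)=0$ otherwise. This function is proper, and $\opt=\lp=a$. A $\rho$-approximate solution has value at least $1$ on all of $A$, and has value at least $1$ on at most half of the edges. A fixed output is therefore correct with probability at most $2^{-a}$. Once its random bits are fixed, an algorithm with $q$ evaluations has at most $2^q$ outputs. Hence $2^{q-a}\ge1/2$.
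\end{proof}

\section{Multiplicative weights method}\label{sec:mwu}

We turn to the algorithm for (LP). The largest value of $f$ is attained on a singleton, so $n$ evaluations find it. We give this value to every edge of cost zero and contract these edges, keeping the cheapest of any parallel edges. We may thus assume that $c>0$ and $f\not\equiv0$. We also assume that $1/\eps$ is an integer of size at least $50$, and put $\theta=1+\eps$.

Algorithm~\ref{alg:mwu} keeps edge weights $w$ and a number $\lambda\le\len(w)$. It uses a routine \textsc{Row}, described in Section~\ref{sec:row}, that does one of two things:
\begin{itemize}
\item it returns a set $S$, together with $f(S)$, such that $w(\delta(S))<\theta^3\lambda f(S)$; or
\item it correctly reports that $\len(w)\ge\theta\lambda$.
\end{itemize}

\begin{algorithm}
\caption{A $(1+O(\eps))$-approximation for (LP).}\label{alg:mwu}
\begin{algorithmic}[1]
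\State $w(e)\gets1/c(e)$ for all $e\in E$, and $\lambda\gets\len(w)$
\Loop\Comment{one phase}
 \State record the feasible vector $x=w/\lambda$ as a candidate
 \While{\textsc{Row} returns a set $S$}
  \While{$w(\delta(S))<\theta^4\lambda f(S)$}\Comment{one step}
   \State $g\gets\min_{e\in\delta(S)}c(e)$
   \State $w(e)\gets(1+\eps g/c(e))\,w(e)$ for all $e\in\delta(S)$
   \State \textbf{if} $c\cdot w\ge n^{2/\eps}$ \textbf{then return} the cheapest candidate
  \EndWhile
 \EndWhile
 \State $\lambda\gets\theta\lambda$
\EndLoop
\end{algorithmic}
\end{algorithm}

The first lemma is the standard analysis of~\cite{GK,Fl}.

\begin{lemma}\label{lem:mwu}
Algorithm~\ref{alg:mwu} has $O(\eps^{-2}\log n)$ phases and $O(\eps^{-2}m\log n)$ steps. Its output has cost at most $\theta^5\,\lp/(1-\eps)$.
\end{lemma}
\begin{proof}
Let $w_0$ be the initial weights. A step multiplies each weight by at most $\theta$, so at all times
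\begin{equation}\label{eq:growth}
w_0\le w\le(c\cdot w)\,w_0\le\theta n^{2/\eps}w_0 .
\end{equation}
Each step multiplies some weight by exactly $\theta$. Each completed phase multiplies $\lambda$ by $\theta$, while $\len(w_0)\le\lambda\le\len(w)$. This gives both counts.

Let $\beta$ be the cost of the output, let $W$ be the final value of $c\cdot w$, and let $Y$ be the sum of $g\,f(S)$ over all steps. During a phase we have $c\cdot w\ge\lambda\beta$. A step increases $c\cdot w$ by $\eps g\,w(\delta(S))\le\eps\theta^4\lambda g f(S)$. Hence $\ln(W/m)\le\eps\theta^4Y/\beta$.

Let $D(e)$ be the sum of $g$ over the steps with $e\in\delta(S)$. Since $1+\eps a\ge\theta^a$ for $a\in[0,1]$, we have $\theta^{D(e)/c(e)}\le c(e)w(e)\le W$ at the end. For an optimal solution $x^*$ of (LP), this yields $Y\le\sum_eD(e)x^*(e)\le\lp\cdot\log_\theta W$. Finally $m\le n^2\le W^\eps$, and therefore
\[
(1-\eps)\ln W\le\ln(W/m)\le\frac{\eps\theta^4\,\lp}{\beta\ln\theta}\,\ln W .
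\]
The bound on $\beta$ follows from $\ln\theta\ge\eps/\theta$.
\end{proof}

The algorithm stays with a returned set until the weight of its cut has grown by a factor $\theta$. Because of this, the number of returned sets is governed by $n$ rather than $m$.

\begin{lemma}\label{lem:det}
Over the whole run, \textsc{Row} returns a set $O(\eps^{-2}n\log n)$ times.
\end{lemma}
\begin{proof}
Let $\tau(w)=\sum_F\prod_{e\in F}w(e)$, where $F$ ranges over the spanning trees of $G$. By Kirchhoff's theorem, $\partial\ln\tau/\partial w(e)$ is the effective resistance between the ends of $e$ under the conductances $w$. For $e\in\delta(S)$ this resistance is at least $1/w(\delta(S))$, because contracting $S$ and $V\setminus S$ cannot increase it. Integrating along the segment from $w$ to any $w'\ge w$ gives
\[
\frac{\tau(w')}{\tau(w)}\ge\frac{w'(\delta(S))}{w(\delta(S))}.
\]
So the processing of each returned set, except possibly the last, multiplies $\tau$ by at least $\theta$. By \eqref{eq:growth}, $\tau$ grows in total by a factor of at most $(\theta n^{2/\eps})^{n-1}$.
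\end{proof}

\section{The shortest row problem}\label{sec:row}

By Lemma~\ref{lem:ggw}, \textsc{Row} could evaluate $f$ on the $n-1$ cuts of a Gomory-Hu tree for $w$. Doing so in every call would take quadratically many evaluations overall. We show that almost all unsuccessful evaluations can be inferred from earlier ones. The tool is a representation of near-minimum cuts by intervals.

\begin{lemma}\label{lem:orders}
Let $x\in\mathbb{Q}^E_+$, $a>0$ and $Z\subseteq V$ with $|Z|\ge2$. Suppose that $x(\delta(S))\ge a$ whenever $S$ splits $Z$. Let
\[
\cA=\{S\cap Z\ :\ S\text{ splits }Z\text{ and }x(\delta(S))<7a/6\}.
\]
In strongly polynomial time one can find $O(\log n)$ cyclic orders of $Z$ such that every member of $\cA$ is an interval in at least one of them.
\end{lemma}
\begin{proof}
For each $A\in\cA$ fix a set $S_A$ that witnesses its membership. Given a nonempty $\cB\subseteq\cA$, let $d(u,v)$ be the number of $A\in\cB$ for which $S_A$ separates $u$ and $v$. This is a pseudometric on $V$, and its restriction to $Z$ depends only on $\cB$. Put
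\[
\Delta=\frac1a\sum_{e\in E}d(e)x(e)=\frac1a\sum_{A\in\cB}x(\delta(S_A))\le\frac76|\cB|.
\]
The vector $x/a$ has weight at least $1$ on every cut that splits $Z$. Hence a minimum spanning tree of $(Z,d)$ has length at most $2\Delta$~\cite{GB}, and every even subset of $Z$ has a perfect matching of length at most $\Delta$~\cite{EJ}. As in~\cite{Wolsey}, Christofides' algorithm therefore finds a tour of $Z$ of length at most $3\Delta\le\frac72|\cB|$.

The length of this tour is the total number of times it crosses members of $\cB$. Each member is crossed a positive even number of times. So at least a quarter of the members are crossed exactly twice, and these are intervals of the tour.

A cyclic order has fewer than $|Z|^2$ proper nonempty intervals, so the choice $\cB=\cA$ shows that $|\cA|\le4|Z|^2$. We can thus list $\cA$ by deciding the vertices of $Z$ one at a time, using a minimum cut computation to discard partial choices that have no extension of weight below $7a/6$. We then apply the construction repeatedly, with $\cB$ the members that are not yet intervals. After $O(\log n)$ rounds none remain.
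\end{proof}

\begin{lemma}\label{lem:questions}
Let $x$ be feasible, $r>0$ and $0<\eta\le1/13$. Suppose that $t$ edges of a Gomory-Hu tree for $x$ have capacity in $[(1-\eta)r,(1+\eta)r)$. Consider any adaptive sequence of questions ``is $f(S)\ge r$?'' about sets with $x(\delta(S))<(1+\eta)r$. The questions can be answered in strongly polynomial time each, with one evaluation of $f(S)$ for each positive answer and $O(t\log n)$ further evaluations in total.
\end{lemma}
\begin{proof}
Call the $(1+\eta)r$-classes \emph{atoms}. None of the sets in the questions splits an atom. For each $(1-\eta)r$-class $K$, let $Z_K$ contain one vertex of every atom in $K$. Then $\sum_K(|Z_K|-1)=t$. If $|Z_K|\ge2$, apply Lemma~\ref{lem:orders} to $Z_K$ with $a=(1-\eta)r$, noting that $(1+\eta)r\le7a/6$. We regard the results as cyclic orders of the atoms in $K$.

Consider a question about $S$. If $S$ splits no $r$-class, the answer is negative by Lemma~\ref{lem:classes}(a). Otherwise we claim that all $r$-classes split by $S$ lie in a single $(1-\eta)r$-class $K$. Let $C,C'$ be two such classes, and let $U$ be a minimum cut that contains a given vertex of $C$ and omits a given vertex of $C'$. Since $x(\delta(U))<r$, we have $C\subseteq U$ and $C'\cap U=\emptyset$. So $S\cap U$ splits $C$, and $S\cup U$ splits $C'$. By submodularity,
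\[
2r\le x(\delta(S\cap U))+x(\delta(S\cup U))\le x(\delta(S))+x(\delta(U)).
\]
Hence $x(\delta(U))>(1-\eta)r$, which proves the claim.

It follows that $S\setminus K$ is a union of $r$-classes. By Lemma~\ref{lem:classes}, $f(S)\ge r$ if and only if $f(S\cap K)\ge r$. Moreover, $S\cap K$ is an interval in one of the cyclic orders for $K$.

Call a set \emph{small} if its $f$-value is less than $r$. The set $K$ is small by Lemma~\ref{lem:classes}(a). By part (b), a subset of $K$ is then small exactly when its complement in $K$ is small. A cyclic order for $K$ has $|Z_K|$ gaps between consecutive atoms. Call two gaps \emph{equivalent} if they are equal or the two intervals between them are small. This is an equivalence relation. Indeed, three distinct gaps cut $K$ into three intervals; if two of these are small, then so is their union, and hence so is the third.

For each order we maintain a partition of its gaps into groups known to be equivalent, starting from singletons. Given $S$, we find an order in which $S\cap K$ is an interval. If its two bounding gaps lie in the same group, we answer negatively. Otherwise we evaluate $f(S)$, and merge the two groups if $f(S)<r$. Each order allows at most $|Z_K|-1$ merges. So $O(t\log n)$ evaluations have a negative outcome.
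\end{proof}

\begin{lemma}\label{lem:row}
\textsc{Row} can be implemented in strongly polynomial time per call, with one evaluation per returned set and $O(n\log n)$ further evaluations per phase.
\end{lemma}
\begin{proof}
Let $x$ be the candidate recorded at the start of the phase, and let $T$ be a Gomory-Hu tree for $x$. Throughout the phase $w\ge\lambda x$. Say that a threshold $r$ \emph{serves} a capacity $\mu$ if $\theta r\le\mu<\theta^2r$. While some capacity of $T$ is unserved, take the smallest such capacity $\mu$ and add the threshold $\mu/\theta$. Distinct thresholds then differ by a factor of at least $\theta$.

For each threshold we use Lemma~\ref{lem:questions} with $\eta=\theta^3-1\le1/13$. Since $(1+\eta)/(1-\eta)=\theta^{O(1)}$, each capacity lies in $O(1)$ of the intervals $[(1-\eta)r,(1+\eta)r)$. The numbers $t$ therefore sum to $O(n)$, and the negative answers of the phase cost $O(n\log n)$ evaluations.

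A call of \textsc{Row} computes a Gomory-Hu tree for the current $w$ and examines its $n-1$ cuts $S$ in turn. Let $\mu$ be the largest capacity in $\delta_T(S)$. By Lemma~\ref{lem:ggw} and the feasibility of $x$,
\[
f(S)\le\mu\le x(\delta(S))\le w(\delta(S))/\lambda .
\]
If $w(\delta(S))\ge\theta\lambda\mu$, then $w(\delta(S))\ge\theta\lambda f(S)$ and we move on. Otherwise let $r$ serve $\mu$. Then $x(\delta(S))\le w(\delta(S))/\lambda<\theta^3r$, so we may ask whether $f(S)\ge r$. If it is, then $w(\delta(S))<\theta^3\lambda f(S)$ and we return $S$. If it is not, then $\theta f(S)<\theta r\le\mu$, so again $w(\delta(S))\ge\theta\lambda f(S)$.

If no set is returned, Lemma~\ref{lem:ggw} shows that $\len(w)\ge\theta\lambda$.
\end{proof}

\section{Counting light cuts}\label{sec:count}

For Theorem~\ref{thm:scheme} we need the value of $f$ on all cuts that a feasible vector $x$ satisfies within a given constant factor. There may be exponentially many such cuts. Define the \emph{$r$-core} of $S$ as the set obtained from $S$ by removing all $r$-classes of $x$ that it contains. By Lemma~\ref{lem:classes}, if either $S$ or its $r$-core has $f$-value at least $r$, then the two values are equal. So it is enough to count cores.

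\begin{lemma}\label{lem:count}
Fix an integer $k\ge2$ and a number $1<a<(k+1)/2$. Let $x\in\mathbb{R}_+^E$ and $r>0$, and suppose that $t$ edges of a Gomory-Hu tree $T$ for $x$ have capacity in $[r,ar)$. Then the sets $S$ with $x(\delta(S))<ar$ have $O(t^k)$ distinct nonempty $r$-cores.
\end{lemma}
\begin{proof}
Call these $t$ tree edges \emph{critical}. Each $r$-class is a subtree of $T$, and inside it a set $S$ with $x(\delta(S))<ar$ can cut only critical edges. The $r$-core of $S$ is thus determined once we know which critical edges $S$ cuts and which end of each of them lies in $S$. In particular, the core is empty if $t=0$.

Let $t\ge1$, and let $\cS$ contain one such set $S$ for each nonempty core. Let $d(e)$ be the number of $S\in\cS$ with $e\in\delta(S)$. Consider the Steiner forest instance in $G$ whose demand pairs are the ends of the critical edges. The vector $x/r$ is feasible for its cut relaxation, which has integrality gap at most $2$~\cite{GW95}. So some forest $F$ connects all these pairs and satisfies
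\[
\sum_{S\in\cS}|F\cap\delta(S)|=\sum_{e\in F}d(e)\le\frac2r\sum_{S\in\cS}x(\delta(S))\le2a|\cS|.
\]
By Markov's inequality, at least a fraction $1-2a/(k+1)>0$ of the sets in $\cS$ cut at most $k$ edges of $F$.

We may take $F$ inclusion-minimal, so that each leaf is an end of a critical edge. Break $F$ at the ends of critical edges and at all vertices of degree three or more. This divides $F$ into at most $4t$ paths. The \emph{signature} of $S$ lists the paths whose two ends $S$ separates, each with its end in $S$. The sets that cut at most $k$ edges of $F$ have at most $(8t+1)^k$ signatures.

For a critical edge $uv$, the $u$-$v$ path in $F$ is a concatenation of these paths. The set $S$ separates $u$ and $v$ exactly when an odd number of them are listed. In that case the first listed path tells us whether $u\in S$. So the signature determines the core, and $|\cS|=O(t^k)$.
\end{proof}

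\section{Concluding remarks}\label{sec:end}

We can now prove the results stated in the introduction.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the random instance of Section~\ref{sec:hidden}. By averaging, it suffices to bound the success probability of a deterministic algorithm on this instance. Put $\gamma=1-\rho(k-1)/k$, so that $0<\gamma\le1/k$, and let $s=\lfloor\gamma n/2\rfloor$. We let the algorithm finish by evaluating $f$ on each component of the support of its output. This adds at most $n$ evaluations.

Suppose that the output is feasible and costs at most $\rho\,\opt=(1-\gamma)n$. Then its support has at least $\gamma n$ components, each of them a union of blocks. Once a component has been evaluated, its trace is empty, and it stays empty as $R$ shrinks. At the end, therefore, at most one component meets $R$. Each of the others contains a revealed block, so at least $\gamma n-1\ge s$ blocks are revealed. By Lemma~\ref{lem:reveal}, this has probability at most
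\[
(2/3)^s\exp\big(C\kappa n+Cn^{2-k}\big).
\]
For a small enough $\kappa$ and large $n$, this is at most $e^{-\kappa n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Run Algorithm~\ref{alg:mwu} with $\eps$ reduced by a suitable constant factor. The ratio follows from Lemma~\ref{lem:mwu}. The preprocessing and the initial value of $\lambda$ take $O(n)$ evaluations. By Lemmas~\ref{lem:mwu}, \ref{lem:det} and~\ref{lem:row}, the rest of the run takes
\[
O(\eps^{-2}n\log n)+O(\eps^{-2}\log n)\cdot O(n\log n)=O(\eps^{-2}n\log^2n)
\]
evaluations, and a number of arithmetic operations polynomial in $n$ and $1/\eps$. Each weight is a product of polynomially many short rationals, so all numbers have polynomial length. Lemma~\ref{lem:round} with $z=0$ gives the statement on \eqref{eq:ip}, and Lemma~\ref{lem:path} gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
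Let $k=\lfloor4/\eps\rfloor$, so that $2/\eps<(k+1)/2$. Choose rational constants $\theta>1$ and $\alpha\ge2\theta/\eps$ such that $a:=\alpha\theta<(k+1)/2$. By Theorem~\ref{thm:linear}, $O(n\log^2n)$ evaluations yield a feasible $x$ with $c\cdot x\le\theta\,\lp$.

For each $r\in\{1,\theta,\theta^2,\dots\}$, evaluate $f$ on all nonempty $r$-cores of sets with $x(\delta(S))<ar$. Each capacity of a Gomory-Hu tree for $x$ lies in $O(1)$ of the intervals $[r,ar)$. So the numbers $t$ in Lemma~\ref{lem:count} sum to $O(n)$, and we make $O(n^k)$ evaluations.

Call $S$ \emph{known} if, for one of these $r$, we have $x(\delta(S))<ar$ and the $r$-core of $S$ has $f$-value at least $r$. In that case $f(S)$ equals this value. Every $S$ with $x(\delta(S))<\alpha f(S)$ is known: choose $r$ with $r\le f(S)<\theta r$ and apply Lemma~\ref{lem:classes}.

By exhaustive search, find a cheapest $z\in\mathbb{Z}_+^E$ that satisfies the constraints of all known sets. Then $c\cdot z\le\opt$. The vector $x/\alpha$ satisfies all other constraints, so $z+x/\alpha$ is feasible. Lemma~\ref{lem:round} now gives a feasible integer vector of cost at most $\opt+2\theta\,\lp/\alpha\le(1+\eps)\,\opt$.
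\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:main}]
The first statement follows from Theorem~\ref{thm:linear}. For the second, $k=\lceil1/\eps\rceil$ satisfies $k\ge2$ and $1+\eps<k/(k-1)$. Apply Theorem~\ref{thm:lower} with $L=0$, and Theorem~\ref{thm:scheme}.
\end{proof}

On the class of instances used in Theorem~\ref{thm:lower}, the exponent of the lower bound is exact.

\begin{rem}
For $0/1$-valued proper functions on complete graphs with unit costs, and fixed $0<\eps<1$, the number of evaluations needed for ratio $1+\eps$ is $\Theta(n^{\lceil1/\eps\rceil})$.
\end{rem}
\begin{proof}
Only the upper bound is new. Let $k=\lceil1/\eps\rceil$, and evaluate all sets of size at most $k$. Among the nonempty ones with value $0$, find a largest disjoint family, say with $p$ members. The remaining vertices also form a set of value $0$. A tree on each of these sets gives a feasible solution of cost at most $n-p$. An optimal forest has at most $p$ components with at most $k$ vertices, and at most $\opt/k$ larger ones. Hence $\opt\ge n-p-\opt/k$.
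\end{proof}

Several questions remain. For general instances we determine the exponent only up to a factor of $4$. In particular, we do not know whether $O(n^2)$ evaluations suffice for some ratio below $2$; Theorem~\ref{thm:scheme} uses $O(n^4)$. We also do not know whether ratio exactly $2$ is possible with a near-linear number of evaluations for all proper functions.

Finally, by Lemma~\ref{lem:round}, one LP call and no evaluations give ratio $2$, whereas a fixed smaller ratio with $o(n^2)$ evaluations needs $\Omega(n)$ LP calls. This counts only the linear programs that involve $f$. The rounding in Lemma~\ref{lem:round} solves further explicit programs, so it does not answer the question in~\cite{FKPS} about a constant number of linear programs overall.

\end{document}
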